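# Random Cells: A Short Proof of the Flat-Minima Bound for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the SWAD paper (Cha et al., 2021) bounds the risk on an unseen domain by a robust empirical risk, a divergence between domains, and a confidence term. Its proof covers the parameter space by balls, selects a maximizer of the population risk in each ball, and applies a VC inequality and a union bound. We give a shorter proof based on one observation: if the bound fails at a parameter, then the largest empirical risk is unusually small on every small set containing that parameter. Testing a single random set therefore suffices. The proof constructs no net, selects no maximizer, and uses neither VC theory nor continuity of the loss. It gives both SWAD theorems with smaller confidence terms. It also applies to Euclidean balls, for which the cover used in the original proof need not exist.

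## 1 Introduction

Flat minima of the training loss often generalize better than sharp ones [1–3]. Cha et al. [4] carried this idea to domain generalization (DG), where training and test data come from different distributions. Their Theorem 1 bounds the target risk of a parameter by the worst training risk in its neighborhood, plus two error terms. Their Theorem 2 deduces an excess risk bound for robust risk minimization (RRM).

The change of domain is handled by a standard inequality from domain adaptation [5, 6]. The real work is to make the bound hold for all parameters at once. For this, Cha et al. adapt an argument of Norton and Royset [7], which is the closest earlier work and the simplest earlier proof of this step that we know. Other sharpness bounds have different hypotheses or conclusions. Zou et al. [8] work through algorithmic robustness. The PAC-Bayes bounds in [3, 9] assume that Gaussian perturbation does not decrease the population risk.

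**Table 1: Comparison of proofs.** Norton and Royset treat a single domain.

| Step | Cha et al. [4] | Norton and Royset [7] | This paper |
|---|---|---|---|
| Finite cover by small balls | needed | needed | not needed |
| Risk maximizer in each ball | needed | needed | not needed |
| Existence of the maximizers | assumed | continuity, Fatou's lemma, compactness | not needed |
| Concentration | uniform VC inequality | scalar tail bound | scalar tail bound |
| Passage to all parameters | union bound | union bound | Fubini's theorem |

**Contribution.** We prove the uniform bound in one paragraph (Lemma 2) by applying a tail bound to the largest empirical risk on a random set. Both theorems of [4] follow. We also determine where a hypothesis on their cover can be dropped by this argument, and show that it cannot be dropped altogether.

## 2 A Theoretical Bound from Flatness to Target Risk

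We use the setting of [4]. There are source distributions $\mathcal D_1,\dots,\mathcal D_I$, a target distribution $\mathcal T$, and a common labeling function $h$. The sample $S$ consists of $m=nI$ independent points, $n$ from each source. A parameter $\theta\in\mathbb R^d$ incurs the loss $L_\theta(x):=\ell(f(x;\theta),h(x))\in[0,1]$, which is measurable in $x$. Define

$$
\mathcal E_{\mathcal T}(\theta):=\mathbb E_{\mathcal T}L_\theta,\qquad
\mathcal E_{\mathcal D}(\theta):=\frac1I\sum_{i=1}^I\mathbb E_{\mathcal D_i}L_\theta,
$$

$$
\hat{\mathcal E}_{\mathcal D}(\theta):=\frac1m\sum_{x\in S}L_\theta(x),\qquad
\hat{\mathcal E}^\gamma_{\mathcal D}(\theta):=\sup_{\|\Delta\|_2\le\gamma}\hat{\mathcal E}_{\mathcal D}(\theta+\Delta).
$$

Thus $\mathbb E_S\hat{\mathcal E}_{\mathcal D}(\theta)=\mathcal E_{\mathcal D}(\theta)$. The domain shift is measured by

$$
\rho:=\frac1{2I}\sum_{i=1}^I\mathbf{Div}(\mathcal D_i,\mathcal T),\qquad
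\mathbf{Div}(P,Q):=2\sup_A|P(A)-Q(A)|.
$$

Fix $\gamma>0$, $\delta\in(0,1)$, and a nonempty bounded parameter space $\Theta\subset\mathbb R^d$. Put $r:=\operatorname{diam}(\Theta)/\gamma$.

**Theorem 1.** *Let $K$ be either*

*(a) the number of sets in a fixed finite cover of $\Theta$ by sets of diameter at most $\gamma$, or*

*(b) the number $(1+r)^d$.*

*With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,*

$$
\mathcal E_{\mathcal T}(\theta)\le\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)+\rho+\sqrt{\frac{\ln(K/\delta)}{2m}}.
$$

The proof is in Appendices A.1 and A.2. Because the bound is simultaneous, it applies to a parameter chosen from the data.

**Theorem 2.** *Let $K$ be as above, and let $\hat\theta^\gamma$ minimize $\hat{\mathcal E}^\gamma_{\mathcal D}$ over $\Theta$. With probability at least $1-\delta$,*

$$
\mathcal E_{\mathcal T}(\hat\theta^\gamma)-\inf_\Theta\mathcal E_{\mathcal T}
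\le\hat{\mathcal E}^\gamma_{\mathcal D}(\hat\theta^\gamma)-\inf_\Theta\hat{\mathcal E}_{\mathcal D}+2\rho
+\sqrt{\frac{\ln(2K/\delta)}{2m}}+\sqrt{\frac{\ln(2/\delta)}{2m}}.
$$

The proof is in Appendix A.3.

We now recover the statements of Cha et al. They take $r>0$ and a cover $\Theta_1,\dots,\Theta_N$ of $\Theta$ with $N:=\lceil r^d\rceil$. The VC dimensions of $\Theta_k$ and $\Theta$ are denoted by $v_k$ and $v$. As usual for such bounds, $v_k,v\le m$ is understood, since this is the range of the growth estimate $(em/v)^v$ on which they rest. Their two inequalities are

$$
\mathcal E_{\mathcal T}(\theta)<\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)+\rho+\max_k\sqrt{\frac{v_k\ln(m/v_k)+\ln(N/\delta)}{m}}
\tag{1}
$$

and

$$
\begin{aligned}
\mathcal E_{\mathcal T}(\hat\theta^\gamma)-\inf_\Theta\mathcal E_{\mathcal T}
\le{}&\hat{\mathcal E}^\gamma_{\mathcal D}(\hat\theta^\gamma)-\inf_\Theta\hat{\mathcal E}_{\mathcal D}+2\rho\\
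&+\max_k\sqrt{\frac{v_k\ln(m/v_k)+\ln(2N/\delta)}{m}}+\sqrt{\frac{v\ln(m/v)+\ln(2/\delta)}{m}}.
\end{aligned}
\tag{2}
$$

Their Theorem 1 leaves the shape of the $\Theta_k$ unstated. Their Lemma 2, from which it is derived, specifies closed balls of radius $\gamma/2$.

**Corollary 1 (Theorems 1 and 2 of [4]).** *Suppose that either*

*(i) every $\Theta_k$ has diameter at most $\gamma$, as in [4], or*

*(ii) the cover is arbitrary, and $r\le1$ or $r\ge(1+\sqrt5)/2$.*

*Then (1) holds simultaneously for all $\theta\in\Theta$ with probability at least $1-\delta$, and (2) holds with probability at least $1-\delta$. For a single fixed $\theta$, (1) holds with probability at least $1-\delta$ without either condition.*

The proof, in Appendix A.4, only compares constants. Case (i) is the full result of [4]. Case (ii) goes beyond their proof.

## 3 Random Cells: Uniformity from One Random Set

We first recall the earlier argument, then describe what replaces it, and finally examine the role of the cover.

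### 3.1 A baseline proof: one maximizer per ball

Norton and Royset [7, Proposition 3.1 and Theorems 3.2–3.3] first show that the population risk is upper semicontinuous. They cover a compact parameter space by balls of radius $\gamma/2$ and select a maximizer of the population risk in each. A tail bound and a union bound control these finitely many points. Every other parameter is then compared with the maximizer of its ball.

Cha et al. follow this plan but use a VC inequality on each ball. That the VC term is dispensable is therefore already implicit in [7], and we do not claim this observation as new.

### 3.2 Replacing the maximizers by a random cell

Call a set $C\subset\mathbb R^d$ a *cell* if its diameter is at most $\gamma$. Let

$$
Z_C:=\sup_{w\in C\cap\Theta}\hat{\mathcal E}_{\mathcal D}(w),\qquad \sup\emptyset:=0.
$$

For every sample and every $\theta\in C\cap\Theta$,

$$
\hat{\mathcal E}_{\mathcal D}(\theta)\le Z_C\le\hat{\mathcal E}^\gamma_{\mathcal D}(\theta).
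$$

Taking expectations in the left inequality and keeping the right one gives

$$
\mathcal E_{\mathcal D}(\theta)-\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)\le\mathbb E_SZ_C-Z_C.
\tag{3}
$$

The right side does not involve $\theta$. It is the deviation of one random variable from its mean, so it is rarely large. Yet one parameter with a large left side makes it large for *every* cell containing that parameter. A random cell detects this with a probability that we can bound from below.

The tools used here are known. Averaging over a random set in place of a union bound is the fractional-cover device of Alon et al. [10, Lemma 9.13]; see also [11]. It is related to PAC-Bayes arguments [12] and to bounds by the prior mass of a ball [13]. The inequality $\mathbb E\sup\ge\sup\mathbb E$ is the familiar bias of a sample optimum [14]. Our contribution is to combine them through (3).

### 3.3 Analysis of the cover hypothesis

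The following two examples delimit Corollary 1. Neither is used in its proof.

**The original cover need not exist.** Let $\Theta$ be a closed Euclidean ball, with $d\ge2$ and $r\ge2$ an integer. The total volume of $N=r^d$ balls of radius $\gamma/2$ equals the volume of $\Theta$. To cover $\Theta$, they would all have to lie inside it. Each would then meet the boundary sphere in at most one point, so the sphere would not be covered. The proof in [4] does not apply to this parameter space, whereas Corollary 1(ii) does.

**Some condition is necessary for the simultaneous bound.** Let $I=1$ and let $\mathcal D_1=\mathcal T$ be uniform on $2m$ points. Take $h\equiv0$ and the zero-one loss. Index the coordinates of $\mathbb R^d$ by the subsets $A$ of at most $m$ points, and let $\Theta=\{e_A\}$ be the standard basis. Put $f(\cdot;e_A)=\mathbf 1_A$, and $f(\cdot;\theta)\equiv0$ for $\theta\notin\Theta$. Choose $\gamma=2^{1/2-1/d}$ and $\Theta_1=\Theta_2=\Theta$. Then

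$$
r=2^{1/d},\qquad N=2,\qquad v_1=v_2=v=m,\qquad\rho=0.
$$

Every sample misses some set $A$ of size $m$. Since $\gamma<\sqrt2$, we have $\hat{\mathcal E}^\gamma_{\mathcal D}(e_A)=0$, so $e_A$ is an RRM solution. However, $\mathcal E_{\mathcal T}(e_A)=1/2$ and $\mathcal E_{\mathcal T}(e_\emptyset)=0$. If $m>16\ln(4/\delta)$, both (1) and (2) fail at $e_A$.

## 4 Discussion and Limitations

**What is saved.** When a cover is supplied, averaging over its members is equivalent to a union bound. The saving over [7] is then the selection of maximizers and the analysis needed for their existence. When no cover is supplied, we also avoid constructing one. The usual construction from a maximal separated set gives $(1+2r)^d$ balls, while a random ball gives $K=(1+r)^d$ directly. On the other hand, [7] allows unbounded subgaussian losses. Like [4], we treat bounded losses.

**No uniform convergence theorem is used.** We apply McDiarmid's inequality to one fixed cell at a time, and never need an upper bound on $\mathbb E_SZ_C$. Even Hoeffding's inequality would suffice in Lemma 2. To see this, replace $\mathbb E_SZ_C$ by $s_C:=\sup_{C\cap\Theta}\mathcal E_{\mathcal D}$, which preserves (3). Then use $\mathbb P(Z_C<s_C-\epsilon)\le\mathbb P(\hat{\mathcal E}_{\mathcal D}(w)<s_C-\epsilon)$ for $w\in C\cap\Theta$, and let $\mathcal E_{\mathcal D}(w)\to s_C$.

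**Arbitrary covers with $1<r<(1+\sqrt5)/2$.** Theorems 1 and 2 hold in this range too. For arbitrary covers, however, Section 3.3 shows that (2) and the simultaneous form of (1) can fail. That example has $v=m$, and we do not determine which ratios $m/v$ restore the inequalities. The exception disappears if $N$ is defined as $\lceil r\rceil^d$, the form of the count given in [7] for the sup-norm, because $1+r\le\lceil r\rceil^2$ for all $r>1$.

**Dimension and small radii.** As in [4], the confidence term grows with $d$ and diverges as $\gamma\to0$. The shorter proof does not make the bound numerically useful for large networks. It also says nothing about whether the SWAD algorithm solves RRM.

## 5 Concluding Remarks

The largest empirical risk on a cell lies between the empirical risk and the robust empirical risk of every parameter in that cell. Applied to one random cell, this fact proves the flat-minima bound for DG. The resulting bound has no VC term and requires no regularity of the model in its parameters.

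## References

[1] N. S. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy, and P. T. P. Tang. On large-batch training for deep learning: Generalization gap and sharp minima. *ICLR*, 2017.

[2] P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov, and A. G. Wilson. Averaging weights leads to wider optima and better generalization. *UAI*, 2018.

[3] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

[4] J. Cha, S. Chun, K. Lee, H.-C. Cho, S. Park, Y. Lee, and S. Park. SWAD: Domain generalization by seeking flat minima. *NeurIPS*, 2021. arXiv:2102.08604.

[5] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79, 2010.

[6] H. Zhao, S. Zhang, G. Wu, J. M. F. Moura, J. P. Costeira, and G. J. Gordon. Adversarial multiple source domain adaptation. *NeurIPS*, 2018.

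[7] M. Norton and J. O. Royset. Diametrical risk minimization: Theory and computations. arXiv:1910.10844, version of July 2021.

[8] Y. Zou, K. Kawaguchi, Y. Liu, J. Liu, M.-L. Lee, and W. Hsu. Towards robust out-of-distribution generalization bounds via sharpness. *ICLR*, 2024.

[9] S. Schapiro and H. Zhao. Towards understanding the role of sharpness-aware minimization algorithms for out-of-distribution generalization. arXiv:2412.05169, 2024.

[10] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054, 2021.

[11] A. Block, Y. Dagan, and S. Rakhlin. Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729, 2021.

[12] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

[13] S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.

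[14] W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 1999.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.

[16] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

## Appendix A Proof of Theorems

### A.1 Technical Lemmas

We use **McDiarmid's inequality** [15]. Let $Z$ be a measurable function of $m$ independent variables that changes by at most $1/m$ when one variable is replaced. For $\epsilon>0$, each of $\mathbb P(Z-\mathbb EZ>\epsilon)$ and $\mathbb P(\mathbb EZ-Z>\epsilon)$ is at most $e^{-2m\epsilon^2}$.

Each $\hat{\mathcal E}_{\mathcal D}(w)$ has this bounded difference property. So does any supremum or infimum of these over a fixed set of parameters. As in [4], we treat such suprema as measurable. Appendix B shows that this convention can be removed.

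**Lemma 1** (standard; cf. [5]). *For every $\theta$, $|\mathcal E_{\mathcal T}(\theta)-\mathcal E_{\mathcal D}(\theta)|\le\rho$.*

*Proof.* Let $A$ be the positive set of the signed measure $P-Q$. Since $0\le L_\theta\le1$, we have $\int L_\theta\,d(P-Q)\le(P-Q)(A)\le\frac12\mathbf{Div}(P,Q)$. Apply this to $\mathcal T$ and $\mathcal D_i$ in both orders, and average over $i$. ∎

**Lemma 2.** *Let $C$ be a random cell, independent of $S$, such that $\mathbb P(\theta\in C)\ge1/K$ for every $\theta\in\Theta$. For $\epsilon>0$, the event*

$$
F:=\{S:\ \mathcal E_{\mathcal D}(\theta)-\hat{\mathcal E}^\gamma_{\mathcal D}(\theta)>\epsilon\text{ for some }\theta\in\Theta\}
$$

*has probability at most $Ke^{-2m\epsilon^2}$.*

*Proof.* Call the pair $(S,C)$ *bad* if $\mathbb E_SZ_C-Z_C>\epsilon$. For fixed $C$, McDiarmid's inequality shows that the pair is bad with probability at most $e^{-2m\epsilon^2}$. For fixed $S\in F$, take a $\theta$ as in the definition of $F$. By (3), the pair is bad whenever $\theta\in C$, and hence with probability at least $1/K$. By Fubini's theorem,

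$$
\frac{\mathbb P(F)}{K}\le\mathbb P\big((S,C)\text{ is bad}\big)\le e^{-2m\epsilon^2}.\qquad∎
$$

### A.2 Proof of Theorem 1

It suffices to exhibit a random cell as in Lemma 2. The theorem then follows from that lemma with $\epsilon=\sqrt{\ln(K/\delta)/(2m)}$, together with Lemma 1.

(a) Let $C$ be a uniformly random member of the cover.

(b) Let $C$ be the closed ball $B(u,\gamma/2)$, where $u$ is uniform on $\Theta^+:=\{u:\operatorname{dist}(u,\Theta)\le\gamma/2\}$. This compact set has diameter at most $(1+r)\gamma$. The isodiametric inequality [16, §2.2] states that a set in $\mathbb R^d$ has volume at most that of a ball of the same diameter. Hence, for $\theta\in\Theta$,

$$
\mathbb P(\theta\in C)=\frac{\operatorname{vol}B(\theta,\gamma/2)}{\operatorname{vol}\Theta^+}\ge(1+r)^{-d}.\qquad∎
$$

### A.3 Proof of Theorem 2

Let $Y:=\inf_\Theta\hat{\mathcal E}_{\mathcal D}$. Then $\mathbb EY\le\inf_\Theta\mathcal E_{\mathcal D}\le\inf_\Theta\mathcal E_{\mathcal T}+\rho$, using Lemma 1. By McDiarmid's inequality, with probability at least $1-\delta/2$,

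$$
-\inf_\Theta\mathcal E_{\mathcal T}\le-Y+\rho+\sqrt{\frac{\ln(2/\delta)}{2m}}.
$$

Add the inequality of Theorem 1, taken with $\delta/2$ in place of $\delta$ and evaluated at $\hat\theta^\gamma$. The two inequalities hold together with probability at least $1-\delta$. ∎

### A.4 Proof of Corollary 1

In each case, Theorems 1 and 2 apply with some $K\le N^2$:

- Under (i), take $K=N$.
- If $r\le1$, then $\Theta$ is itself a cell, so take $K=1$.
- If $r\ge(1+\sqrt5)/2$, then $1+r\le r^2$, so take $K=(1+r)^d\le N^2$.

Since $\delta<1$, it follows that

$$
\tfrac12\ln(K/\delta)<\ln(N/\delta),\qquad\tfrac12\ln(2K/\delta)<\ln(2N/\delta).
$$

The terms $v_k\ln(m/v_k)$ and $v\ln(m/v)$ are nonnegative, with the value $0$ when the dimension is $0$. Thus Theorem 1 implies the strict inequality (1), and Theorem 2 implies (2). For a single fixed $\theta$, apply Theorem 1 to the parameter space $\{\theta\}$ with $K=1$. ∎

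## Appendix B Measurability

No measurability in $\theta$ is needed. Let $\mathcal U$ be the cover in case (a), and the family of open balls with rational center and radius in case (b). Choose a countable set $\Theta_0\subset\Theta$ containing a minimizing sequence for $\mathcal E_{\mathcal D}$ on $\Theta$ and a maximizing sequence on every nonempty $U\cap\Theta$, $U\in\mathcal U$. Define $Y$ and $Z_C$ using $\Theta_0$ in place of $\Theta$.

Then $Y$ is measurable and still satisfies $Y\ge\inf_\Theta\hat{\mathcal E}_{\mathcal D}$ and $\mathbb EY\le\inf_\Theta\mathcal E_{\mathcal D}$. This suffices for A.3.

Likewise, $Z_C$ is jointly measurable in the sample and in the index or center of $C$. Inequality (3) remains true whenever $\theta\in U\subset C$ for some $U\in\mathcal U$, because then $\mathbb E_SZ_C\ge\sup_{U\cap\Theta_0}\mathcal E_{\mathcal D}\ge\mathcal E_{\mathcal D}(\theta)$. For each $\theta\in\Theta$, this event has the same probability as $\theta\in C$, since spheres have volume zero. Hence $F$ lies in the measurable event $\{S:\mathbb P_C((S,C)\text{ is bad})\ge1/K\}$. The proof of Lemma 2 bounds the probability of that event by $Ke^{-2m\epsilon^2}$.
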